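# Sharp Query Exponents for Binary Optimization through Short-Range Local Search Filters

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Monte Carlo policy gradient method (MCPG) of Chen, Chen, Li, Ao and Wen passes each sample $x$ through a local search filter $T$ and learns from $T(x)$ and $f(T(x))$. We ask how well any algorithm can do with only this information. Let $f$ be a sum of nonnegative two-variable terms, and let $T$ be a translation-invariant filter that changes $o(n)$ of the $n$ variables. We prove that approximation ratio $\rho>1/2$ takes exactly $2^{(1-H(\rho))n+o(n)}$ filter calls, where $H$ is the binary entropy. For MaxCut with nonnegative weights and Hamming ball filters of radius $2\le k=o(n)$, the threshold moves to $2/3$ and the exact exponent is $1-H(2-1/\rho)$. Without the filter, $O(n^2)$ evaluations determine the instance. For the one-pass local search filter, even with adaptively chosen orders, we prove a lower bound of $\Omega(2^n/n^{3/2})$ calls for exact MaxCut, and an exponential lower bound for signed MaxCut at every ratio above $1/2$. Finally, we give explicit weighted graphs on which sign-symmetric MCPG stays near ratio $1/2$ for exponentially many samples, while unfiltered policy gradient finds a maximum cut in polynomial time.

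## 1 Introduction

The subject of this paper is the problem

$$
\max_x\ f(x)=\sum_{i<j}f_{ij}(x_i,x_j),\qquad \text{s.t.}\quad x\in\mathcal B_n=\{-1,1\}^n, \tag{1}
$$

where every $f_{ij}$ is nonnegative. We call such an $f$ *pairwise* and denote its maximum by $f^*$. The choice $f_{ij}=w_{ij}(1-x_ix_j)/2$ with $w_{ij}\ge0$ is *MaxCut*. Allowing either sign in $w_{ij}(1\pm x_ix_j)/2$ gives *signed MaxCut*. Max2SAT is another special case.

Semidefinite relaxation approximates MaxCut within a factor $0.878$ [2]. Sampling methods take a different route: they maintain a distribution on $\mathcal B_n$ and improve it from observed function values. Chen et al. [1] proposed such a method, MCPG, and reported strong numerical results. Its distinguishing component is a *filter* $T$, which replaces each sample by a better point found by local search. The policy gradient is computed from the values $f(T(x))$, and the Markov chains restart from the points $T(x)$.

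The analysis in [1] shows that filtering improves the samples and that the policy approaches stationarity. It does not give an approximation ratio. One may hope to obtain a ratio from a finer analysis, a richer policy, a better sampler or another optimizer. All these changes leave the observations $(T(x),f(T(x)))$ in place. We therefore study the best that can be done with these observations and unlimited computation.

### 1.1 Our contributions

Write $R(p)=1-H(p)$, where $H(p)=-p\log_2p-(1-p)\log_2(1-p)$. All lower bounds concern algorithms that access the instance only through the filter.

- **An exact exponent for pairwise objectives.** For every translation-invariant filter of range $o(n)$, ratio $\rho\in(1/2,1]$ takes $2^{R(\rho)n+o(n)}$ calls (Theorem 1). The lower bound already holds for signed MaxCut and for neighborhoods of two points.

- **A threshold at $2/3$ for MaxCut.** For Hamming ball filters of radius $2\le k=o(n)$, ratio $2/3$ can be reached with $2^{o(n)}$ calls. Every ratio $\rho>2/3$ takes $2^{R(2-1/\rho)n+o(n)}$ calls (Theorem 1). Matching the ratio of [2] thus costs about $2^{0.42n}$ calls.

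- **Barriers for one-pass local search.** For the filter $T_{LS}$ used in the experiments of [1], exact MaxCut needs $\Omega(2^n/n^{3/2})$ calls, even if the algorithm chooses the order of each pass. At maximum degree $d$, the complexity is $2^d$ up to factors polynomial in $n$ (Theorem 2). For signed MaxCut, every fixed ratio above $1/2$ needs exponentially many calls (Theorem 3).

- **An exponential slowdown caused by the filter.** On an explicit graph with nonnegative weights, MCPG with the mean field policy and sign-symmetric initialization stays near ratio $1/2$ for exponentially many samples, whatever its step sizes and temperatures. Policy gradient without the filter solves the same instance in polynomial time (Theorem 4).

### 1.2 Comparison with other lower bounds

With unfiltered values, MaxCut has small query complexity. Plevrakis, Ragavan and Weinberg [3] showed that $\tilde\Theta(n)$ randomized cut queries are necessary and sufficient for each ratio in $(1/2,1)$. Exponential bounds at ratio $1/2$ are known for general submodular functions, by Feige, Mirrokni and Vondrák [4]. Their hard functions cannot be quadratic, since $O(n^2)$ values determine a quadratic. We use the same kind of indistinguishability argument, but our objectives are quadratic and the filter does the hiding.

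The idea that local improvement can conceal differences in fitness is known in evolutionary computation as the hiding effect [5]. Sudholt [6] and Nguyen and Sudholt [7] proved separations between particular algorithms with and without local search on constructed functions. Caramanis et al. [8] showed that product policies have poor local optima for MaxCut, while a richer policy class has a benign landscape when true values are available. Chen, Mikulincer, Reichman and Wein [9] proved unconditional lower bounds for simulated annealing on independent set. These works concern a given algorithm or parameterization. We know of no earlier lower bound for all algorithms that observe a filtered quadratic objective.

Two further ideas are borrowed. The symmetry argument of Section 6 follows unbiased black-box complexity [10]. Lemma 3 is an approximate form of the envelope argument behind revenue equivalence in auction theory [11].

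### 1.3 Organization

Section 2 defines the model. Sections 3 and 4 prove matching lower and upper bounds for short-range filters. Section 5 treats one-pass local search, and Section 6 applies the results to MCPG. Section 7 lists what remains open.

## 2 The filtered oracle model

This section formalizes the information that a filter provides and records the tools used later. We maximize throughout, so the method of [1] is applied to $-f$. The entrywise product of two vectors is written $x\circ\sigma$.

### 2.1 Filter functions

**Definition 1 (Invariant filter).** Let $1\le k<n$. Let $\mathcal S$ be an ordered list of at least two distinct vectors of $\mathcal B_n$, including the all-ones vector $\mathbf 1$, each with at most $k$ negative entries. The associated *invariant filter of range $k$* is
$$T(x)=x\circ\sigma,$$
where $\sigma$ is the first element of $\mathcal S$ that maximizes $f(x\circ\sigma)$.

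When $\mathcal S$ contains all vectors with at most $k$ negative entries, this is the Hamming ball filter $T_k$ of [1]. The ordering only serves to break ties independently of the instance. If $k=o(n)$, then $|\mathcal S|=2^{o(n)}$.

**Definition 2 (One-pass filter).** Given $x$ and an order $\pi$ of the variables, $T_{LS}$ visits each variable once in that order and flips it if this strictly increases $f$.

A *call* submits $x$, together with $\pi$ in the case of $T_{LS}$, and returns $T(x)$ and $f(T(x))$. As in MCPG, the values that the filter inspects internally are not returned. An algorithm may be adaptive and randomized, may compute without limit, and may output any point of $\mathcal B_n$.

For a class of objectives and a filter, let $Q_n(\rho)$ be the least number of calls with which some algorithm, on every $f$ in the class, outputs a point of value at least $\rho f^*$ with probability at least $1/2$.

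### 2.2 Basic tools

We use three standard estimates [12, 13]. For fixed $y\in\mathcal B_m$, uniform $z\in\mathcal B_m$ and $1/2<p<1$,
$$\mathbb P\big(|\langle z,y\rangle|\ge(2p-1)m\big)\le2\cdot2^{-R(p)m}. \tag{2}$$
For $0\le r\le m$,
$$\binom mr\ge\frac{2^{H(r/m)m}}{m+1}. \tag{3}$$
Equivalently, a binomial variable with parameters $m$ and $r/m$ equals $r$ with probability at least $1/(m+1)$. Finally, if $F$ is a function of independent variables and changing the $i$-th one changes $F$ by at most $c_i$, then McDiarmid's inequality gives
$$\mathbb P(|F-\mathbb EF|\ge t)\le2\exp\Big(-2t^2\big/\textstyle\sum_ic_i^2\Big). \tag{4}$$

All our lower bounds use the following observation.

**Lemma 1.** *Let $f_z$ be an instance depending on a random parameter $z$, and let some points be declared good for $f_z$. Suppose that:*

1. *every query has a reference answer, independent of $z$, which differs from the true answer with probability at most $\beta$;*
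2. *every fixed point is good with probability at most $\beta$.*

*Then an algorithm making at most $Q$ calls outputs a good point with probability at most $(Q+1)\beta$.*

*Proof.* Fix the random choices of the algorithm and run it on the reference answers, stopping after at most $Q$ calls. The queries and the output of this run do not depend on $z$. With probability at least $1-(Q+1)\beta$, all these answers are true and the output is not good. In that event the real run coincides with the reference run. ∎

## 3 Lower bounds for short-range filters

In both constructions of this section, a few hub variables decide whether the hidden part of the objective is active. Unless the query is already strongly correlated with the optimum, the filter moves the hubs to a position in which the hidden part cancels exactly.

### 3.1 Signed MaxCut

Fix $p\in(1/2,1)$ and an invariant filter. Its list contains a vector $\sigma\ne\pm\mathbf 1$. Choose two coordinates on which $\sigma$ has opposite signs, and call their variables $u_1,u_2$. Let $y\in\mathcal B_m$, $m=n-2$, denote the remaining variables. For uniform $z\in\mathcal B_m$, define
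$$f_z(u,y)=(2p-1)m\cdot\mathbb 1[u_1\ne u_2]+\sum_{i=1}^m\big(\mathbb 1[u_1\ne z_iy_i]+\mathbb 1[u_2\ne z_iy_i]\big). \tag{5}$$

**Proposition 1.** *On the instances (5), an algorithm making $Q$ calls outputs a point of value greater than $pf_z^*$ with probability at most $2(Q+1)|\mathcal S|\,2^{-R(p)m}$.*

*Proof.* If $u_1\ne u_2$, then $f_z=2pm$. If $u_1=u_2$, then $f_z=m-u_1\langle z,y\rangle$. Hence $f_z^*=2m$.

Call a point *exceptional* if $|\langle z,y\rangle|\ge(2p-1)m$. Every point of value greater than $2pm$ is exceptional.

For any query $x$, one of $x$ and $x\circ\sigma$ has $u_1\ne u_2$. If the neighborhood of $x$ contains no exceptional point, its maximizers are therefore exactly its points with $u_1\ne u_2$. Take the first of these, with the value $2pm$, as the reference answer. By (2), Lemma 1 applies with $\beta=2|\mathcal S|\,2^{-R(p)m}$. ∎

### 3.2 MaxCut with nonnegative weights

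Without signs, the hidden vector has to be stored in the edges. Let $m$ be the largest even integer not exceeding $n-4$, and leave any surplus vertex isolated. Choose $z\in\mathcal B_m$ uniformly subject to $\sum_iz_i=0$. The graph has hubs $u_1,\dots,u_4$, further vertices $y_1,\dots,y_m$, and the following edges:

- $u_1u_2$ and $u_3u_4$, each of weight $(p-\tfrac12)m$;
- $u_2u_3$ and $u_4u_1$, each of weight $(1-p)m+1$;
- unit edges from $y_i$ to $u_1,u_2$ if $z_i=1$, and to $u_3,u_4$ if $z_i=-1$.

**Proposition 2.** *These graphs have maximum cut $2(2-p)m+2$. For $k\ge2$, an algorithm making $Q$ calls to $T_k$ outputs a cut of value greater than $2m+2$ with probability at most $2(Q+1)(m+1)|\mathcal S|\,2^{-R(p)m}$.*

*Proof.* The sixteen assignments of the hubs fall into five types.

| Hub assignment | Cut value |
|---|---|
| $u_1=u_3=-u_2=-u_4$ (alternating) | $2m+2$ |
| all hubs equal | at most $2m$ |
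| one hub differs from the other three | at most $2m+1$ |
| $u_1=u_4=-u_2=-u_3$ | $2pm$ |
| $u_1=u_2=-u_3=-u_4$ | $2m+2-(2p-1)m-u_1\langle z,y\rangle$ |

In the third row, the hub edges contribute $m/2+1$. Half of the $y_i$ see two opposite hubs and contribute $1$ each, and the other half contribute at most $2$ each. The last row gives the stated maximum.

Define exceptional points as in Proposition 1. A point that is neither alternating nor exceptional has value less than $2m+2$. The two alternating assignments are antipodal in $\mathcal B_4$, so every ball of radius $k\ge2$ contains an alternating point. Take the first one, with the value $2m+2$, as the reference answer. It is the true answer unless the ball contains an exceptional point.

By (2) and (3), a fixed point is exceptional with probability at most $2(m+1)2^{-R(p)m}$. Lemma 1 completes the proof. ∎

## 4 An algorithm that matches the lower bounds

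With about $2^{R(p)n}$ random samples, one obtains a point that agrees with an optimum on a random fraction $p$ of the variables. This does not guarantee ratio $p$, because both variables of a term are correct with probability only about $p^2$. We now give an algorithm that reaches ratio $p$, up to an arbitrarily small loss, with the same exponent.

The algorithm needs only two properties of the filter: $T(x)$ differs from $x$ in at most $k=o(n)$ coordinates, and $f(T(x))\ge f(x)$.

We extend $f$ multilinearly to $[-1,1]^n$. Put $w_{ij}=w_{ji}=\max f_{ij}$, $W=\sum_{i<j}w_{ij}$ and $d_i=\sum_{j\ne i}w_{ij}$, and assume $W>0$. Then $0\le f\le W$, and averaging over $\mathcal B_n$ gives $f^*\ge W/4$. Fix $p\in(1/2,1)$ and $\varepsilon\in(0,1)$, and set
$$\delta=2p-1,\qquad \ell=\Big\lceil\frac{428}{\varepsilon\delta^2}\Big\rceil,\qquad \eta=\ell^{-2},\qquad M=8\ell^4,$$
$$h_0=\lceil\max\{k,\sqrt n\}\rceil,\qquad h_1=M^{2\ell^2}h_0=o(n).$$
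Throughout the section $n$ is sufficiently large. Given a set $U$ of $h$ variables, we write $x=(u,y)$, where $u\in\mathcal B_h$ is the part in $U$, $y\in\mathcal B_m$ and $m=n-h$.

### 4.1 Separating the heavy variables

**Lemma 2.** *For every pairwise $f$ there is a set $U$ of size $h\in[h_0,h_1]$ with the following properties.*

1. *Changing at most $k$ coordinates of $y$ changes $f(u,y)$ by at most $2\eta W$.*
2. *Let $y\in\mathcal B_m$ and $t\in[0,1]$, and let $\tilde y$ be uniform among the points at Hamming distance $\lceil(1-t)m/2\rceil$ from $y$. With probability at least $1-q$, where $q=2(n+1)2^he^{-4h}$,*
$$|f(u,\tilde y)-f(u,ty)|\le3\eta W\qquad\text{for all }u\in\mathcal B_h. \tag{6}$$

*Proof.* Rank the variables by decreasing $d_i$, and note that $\sum_id_i=2W$. The $2\ell^2$ ranges of ranks $(M^ih_0,M^{i+1}h_0]$, $0\le i<2\ell^2$, are disjoint. One of them, say $(h,Mh]$, therefore has total degree at most $\eta W$.

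Let $U$ consist of the first $h$ variables. Call the variables in $(h,Mh]$ *middle*, and the later ones *light*. Each light variable has $d_i\le2W/(Mh)$.

1) The change is at most $\eta W+2kW/(Mh)\le2\eta W$.

2) Let $r=\lceil(1-t)m/2\rceil$. First generate $\tilde y$ by flipping each coordinate of $y$ independently with probability $r/m$. Then $\mathbb Ef(u,\tilde y)=f(u,t'y)$ with $t'=1-2r/m$.

The terms of $f$ that involve a middle variable have a sum in $[0,\eta W]$. For fixed $u$, the sum of the other terms depends only on the light variables, for which $\sum d_i^2\le4W^2/(Mh)$. By (4), this sum deviates from its mean by more than $\eta W$ with probability at most
$$2e^{-\eta^2Mh/2}=2e^{-4h}.$$
Take a union bound over $u$, and then condition on exactly $r$ flips, using (3). With probability at least $1-q$ we get $|f(u,\tilde y)-f(u,t'y)|\le2\eta W$ for all $u$.

Finally, $|\partial_if|\le d_i/2$ and $|t-t'|\le2/m$. Hence $|f(u,t'y)-f(u,ty)|\le2W/m\le\eta W$. ∎

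### 4.2 A rigidity lemma

Lemma 2 will let us estimate $\max_uf(u,ty)$ and a near-maximizer for every $y$, as long as $t\le\delta$. These data need not reveal any value at $t=1$, because the filter can prevent us from holding $u$ fixed. The key fact is that two vectors with the same data have nearly the same value at $t=\pm1$. It will then be enough to test one vector for each possible set of data.

Let $t_j=\delta\,2^{j/\ell-1}$ for $0\le j\le\ell$, so that $t_0=\delta/2$ and $t_\ell=\delta$. Put $\zeta=8\eta W$.

**Definition 3.** A sequence $(u^j,v_j)_{j=0}^\ell$ in $\mathcal B_h\times\mathbb R$ *fits* $y\in\mathcal B_m$ if, for every $j$,
$$f(u^j,t_jy)\ge\max_{u\in\mathcal B_h}f(u,t_jy)-\zeta,\qquad |f(u^j,t_jy)-v_j|\le\zeta. \tag{7}$$

**Lemma 3.** *If the same sequence fits $y$ and $y'$, then*
$$|f(u^\ell,ty)-f(u^\ell,ty')|\le\frac{420\,W}{\ell\delta^2}\qquad\text{for }t=\pm1.$$

*Proof.* Since $f$ has degree at most two,
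$$f(u,ty)=a(u)+t\,b(u)+t^2c,\qquad f(u,ty')=a(u)+t\,b'(u)+t^2c'. \tag{8}$$
The term $a(u)=f(u,0)$ is common to both expansions, and $c,c'$ do not depend on $u$. Also $b(u)=(f(u,y)-f(u,-y))/2$, so $|b|\le W/2$, and likewise $|b'|\le W/2$.

Write $a_j,b_j,b_j'$ for the values at $u^j$, and put $\beta_j=b_j-b_j'$ and $\gamma=c-c'$. We have to bound $|\beta_\ell|+|\gamma|$.

Apply the first condition of (7) to $y$ at $t_j$ and to $y'$ at $t_{j+1}$:
$$a_{j+1}-a_j+t_j(b_{j+1}-b_j)\le\zeta,\qquad a_{j+1}-a_j+t_{j+1}(b'_{j+1}-b'_j)\ge-\zeta.$$
We have $t_{j+1}=(1+s)t_j$ with $s=2^{1/\ell}-1\le1/\ell$. Subtracting and dividing by $t_j\ge\delta/2$ gives
$$\beta_{j+1}-\beta_j\le4\zeta/\delta+s\,(b'_{j+1}-b'_j).$$
The last term telescopes when we sum over $j$. The same argument applies with $y$ and $y'$ exchanged, so
$$|\beta_\ell-\beta_0|\le4\ell\zeta/\delta+W/\ell. \tag{9}$$

The second condition of (7) gives $|t_j\beta_j+t_j^2\gamma|\le2\zeta$, and therefore
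$$|\beta_j+t_j\gamma|\le4\zeta/\delta. \tag{10}$$
Combining (9) with (10) at $j=0$ and $j=\ell$, we obtain
$$\frac\delta2|\gamma|\le\frac{(4\ell+8)\zeta}\delta+\frac W\ell\le\frac{97\,W}{\ell\delta}.$$
Thus $|\gamma|\le194W/(\ell\delta^2)$. By (10), $|\beta_\ell|\le|\gamma|+4\zeta/\delta\le226W/(\ell\delta^2)$. ∎

### 4.3 Algorithm framework

The algorithm does not know the set $U$ of Lemma 2, so it tries all candidates. It does not need to know $W$.

**Algorithm 1.** For every set $U$ of size $h\in[h_0,h_1]$, put $K=2^h(\ell^2+1)$ and perform the following steps.

1. Draw $\lceil8nK(m+1)2^{R(p)m}\rceil$ independent uniform samples $\tilde y\in\mathcal B_m$.
2. For each sample, call the filter at $(u,\tilde y)$ for all $u\in\mathcal B_h$. Let $(\hat u,\hat y)$ be the best point returned, and let $\hat f$ be its value.
3. Let $V$ be the largest value seen in Step 2. Give each sample the *label* $(\hat u,v)$, where $v$ is $\hat f$ rounded down to a multiple of $\eta V$ (and $v=0$ if $V=0$). There are at most $K$ labels.
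4. For each $y\in\mathcal B_m$ and each $0\le j\le\ell$, take the first $nK$ samples at distance $r_j=\lceil(1-t_j)m/2\rceil$ from $y$. Let $(u^j,v_j)$ be a most frequent label among them. The sequence $(u^j,v_j)_{j=0}^\ell$ is the *signature* of $y$. If there are too few samples, $y$ has no signature.
5. For each signature that occurs, choose one $y'$ with that signature, and call the filter at $(u^\ell,y')$ and $(u^\ell,-y')$. Also call it at $(\mathbf 1,-\mathbf 1)$.

Return the best point obtained from any call.

**Proposition 3.** *Algorithm 1 makes at most $2^{R(p)n+o(n)}$ calls. Let $U$ be the set of Lemma 2, and let $(u^*,y^*)$ maximize $f$. With probability $1-o(1)$, uniformly in $f$, the output has value at least*
$$\max\big\{f(\mathbf 1,-\mathbf 1),\ \ pf^*+(1-p)f(u^*,-y^*)-\varepsilon W\big\}. \tag{11}$$

*Proof.* Since $h_1=o(n)$, there are $2^{o(n)}$ candidate sets. For each of them, Step 2 makes at most $2^{R(p)n+o(n)}$ calls, Step 5 makes at most $2K^{\ell+1}+1=2^{o(n)}$ calls, and the other steps make none. From now on we consider the set of Lemma 2. The first bound in (11) comes from the last call in Step 5.

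*Every $y$ has enough accurate samples.* Fix $y$ and $j$. Since $1-p\le r_j/m\le1/2$, inequality (3) shows that the expected number of samples at distance $r_j$ from $y$ is at least $8nK$. By the Chernoff bound, there are fewer than $nK$ with probability at most $e^{-n}$.

Given which samples lie at that distance, the first $nK$ of them are independent and uniform on the sphere. By Lemma 2, the probability that at least $n$ of them violate (6) with $t=t_j$ is at most
$$\binom{nK}nq^n\le(eKq)^n\le e^{-n}.$$
Here we used $h\ge\sqrt n$, which gives $Kq=2(\ell^2+1)(n+1)(4e^{-4})^h\to0$. A union bound shows that, with probability at least $1-2(\ell+1)(2/e)^n$, neither failure occurs for any pair $(y,j)$. Assume this event.

*The signature of every $y$ fits $y$.* The label $(u^j,v_j)$ is carried by at least $n$ of the $nK$ samples. One of these, $\tilde y$, therefore satisfies (6). Let $\hat f$ be its value in Step 2. The two properties of the filter, Lemma 2(1) and $V\le W$ give
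$$\hat f\ge\max_uf(u,\tilde y),\qquad |f(u^j,\tilde y)-\hat f|\le2\eta W,\qquad |\hat f-v_j|\le\eta W.$$
Together with (6), these imply
$$f(u^j,t_jy)\ge\hat f-5\eta W\ge\max_uf(u,t_jy)-8\eta W$$
and $|f(u^j,t_jy)-v_j|\le6\eta W$. Hence (7) holds.

*The representative of $y^*$ is good.* Let $(u^j,v_j)_j$ be the signature of $y^*$, and let $y'$ be the vector chosen for it in Step 5. Expansion (8) for $y^*$ gives, for every $u$,
$$pf(u,y^*)+(1-p)f(u,-y^*)=f(u,\delta y^*)+(1-\delta^2)c.$$
The last term does not depend on $u$, and $t_\ell=\delta$. By (7), $u^\ell$ therefore maximizes the left side up to an error $\zeta$. Lemma 3 now yields
$$
\begin{aligned}
\max\{f(u^\ell,y'),f(u^\ell,-y')\}
&\ge pf(u^\ell,y^*)+(1-p)f(u^\ell,-y^*)-\frac{420W}{\ell\delta^2}\\
&\ge pf^*+(1-p)f(u^*,-y^*)-\frac{428W}{\ell\delta^2}.
\end{aligned}
$$
The error is at most $\varepsilon W$, and the filter cannot decrease the value. ∎

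### 4.4 The exact exponents

**Theorem 1.** *Let $k=k(n)=o(n)$, and fix $\rho\in(0,1]$.*

*(a) For pairwise objectives or for signed MaxCut, and any invariant filters of range $k$,*
$$\lim_{n\to\infty}\frac{\log_2(1+Q_n(\rho))}n=\begin{cases}0,&\rho\le1/2,\\ 1-H(\rho),&\rho>1/2.\end{cases}$$

*(b) For MaxCut with nonnegative weights and the filter $T_k$ with $k\ge2$,*
$$\lim_{n\to\infty}\frac{\log_2(1+Q_n(\rho))}n=\begin{cases}0,&\rho\le2/3,\\ 1-H(2-1/\rho),&\rho>2/3.\end{cases}$$

*Proof.* Recall that $|\mathcal S|=2^{o(n)}$ and that $R$ is continuous. For the lower bound in (a), apply Proposition 1 with $1/2<p<\rho$ and let $p\uparrow\rho$. For (b), apply Proposition 2 with $1/2<p<2-1/\rho$. The ratio $(2m+2)/(2(2-p)m+2)$ tends to $1/(2-p)<\rho$, and we let $p\uparrow2-1/\rho$.

We turn to the upper bounds. For $\rho=1$, it suffices to call the filter at all $2^n$ points, so let $\rho<1$.

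In (a), nonnegativity and (11) give a value of at least $(p-4\varepsilon)f^*$. This is enough for any $p>\max\{\rho,1/2\}$ and small $\varepsilon$.

In (b), the number $C=f(\mathbf 1,-\mathbf 1)$ is the total weight between $U$ and its complement. Negating $y^*$ affects only these edges, so $f(u^*,-y^*)\ge f^*-C$. By (11), the output value $v$ satisfies
$$v\ge C,\qquad v\ge f^*-(1-p)C-\varepsilon W.$$
Hence $(2-p)v\ge(1-4\varepsilon)f^*$. This is enough for any $p>\max\{2-1/\rho,1/2\}$ and small $\varepsilon$.

In both cases, let $p$ decrease to the indicated maximum. ∎

## 5 The one-pass local search filter

An algorithm that chooses the order of a pass can visit the hubs of Section 3 last, and this exposes the hidden vector. In the constructions of this section, the decision at every vertex is insensitive to the hidden vector, so the order no longer helps.

### 5.1 Exact optimization

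**Theorem 2.** *Consider the filter $T_{LS}$ with adaptively chosen orders.*

*(a) For even $n\ge6$, exact MaxCut on complete graphs with weights in $\{n-4,n-2,n\}$ needs $\Omega(2^n/n^{3/2})$ calls.*

*(b) For $6\le d<n$, exact MaxCut on weighted graphs of maximum degree at most $d$ needs $\Omega(2^d/d^{3/2})$ calls, and $O(2^dn^2\log n)$ calls suffice.*

*Proof.* (a) Write $S(x)=\sum_ix_i$. Choose $z$ uniformly subject to $S(z)=2$, and set $w_{ij}=n-2-z_i-z_j$. Expanding the cut function gives
$$f_z(x)=c_n-\tfrac12\Phi(x),\qquad \Phi(x)=\Big(\frac n2-1\Big)S(x)^2-S(x)\langle z,x\rangle,$$
where $c_n$ does not depend on $z$. Let $S(x)\ge0$, and let $x'$ arise from $x$ by changing $x_i$ from $-1$ to $1$. Then
$$\Phi(x')-\Phi(x)=S(x)(2n-4-2z_i)+2\big(n-2-\langle z,x'\rangle\big).$$
There are three cases.

- If $S(x)\ge2$, then $x'\ne z$, so $\langle z,x'\rangle\le n-2$ and the difference is positive.
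- If $S(x)=0$ and $x'\ne z$, then $x'$ and $z$ have the same sum and differ in at least two places. The difference is again positive.
- If $x'=z$, the difference is $-4$.

Since $\Phi$ is even, a flip increases $f_z$ exactly when it decreases $|S|$, except for flips between $\pm z$ and the set $\{S=0\}$. On that set $f_z=c_n$, while $f_z(\pm z)=c_n+2$. Hence $\pm z$ are the only maximizers.

Let the reference pass flip a variable exactly when this decreases $|S|$. It ends with $S=0$. Indeed, if $S$ stayed positive throughout, every entry would end as $-1$, and the negative case is symmetric. The reference answer is its final point with the value $c_n$.

The true pass gives the same answer unless one of the $n$ comparisons in the reference pass involves $\pm z$. Each comparison involves at most one point with $|S|=2$. Lemma 1 therefore applies with
$$\beta=n\Big/\binom n{n/2+1}=O(n^{3/2}2^{-n}).$$

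(b) For the lower bound, use (a) on $d$ or $d+1$ vertices, whichever is even, and add isolated vertices.

For the upper bound, let $\varphi_i(x)$ be the value that local search assigns to variable $i$ at the point $x$. One call with $i$ first in the order evaluates $\varphi_i(x)$. This function depends on at most $d+1$ variables. If it depends on $x_j$, then flipping $x_j$ at a uniform point changes it with probability at least $2^{-d}$. Thus $\lceil3\cdot2^d\ln n\rceil$ tests for each pair $(i,j)$ find all dependencies with probability at least $1-1/n$. Another $n2^{d+1}$ calls tabulate every $\varphi_i$.

We now know the set $Z$ of local maxima, and a call at $x\in Z$ returns $f(x)$. The function $f$ is linear in the vector $(x_ix_j)_{i\le j}$. Its values at $n^2$ or fewer points of $Z$, chosen so that their vectors span those of all of $Z$, determine it on $Z$. Since $Z$ contains a global maximizer, we are done. ∎

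### 5.2 Approximate optimization

Let $n$ be a multiple of $4$ and $0<\epsilon\le1/4$. The graph $G_{n,\epsilon}$ is the complete bipartite graph with unit weights and sides $A,B$ of size $n/2$, together with a perfect matching of weight $w=\epsilon n/2$ inside each side. Let $f$ be its cut function.

Choose $z\in\mathcal B_n$ uniformly among the vectors that are constant on each matched pair. Then $f_z(x)=f(z\circ x)$ is a signed MaxCut instance.

**Theorem 3.** *On these instances, an algorithm making $Q$ calls to $T_{LS}$, with adaptively chosen orders, outputs a point of value greater than $\frac12(1+\epsilon)^2f_z^*$ with probability at most $2n(Q+1)e^{-\epsilon^2n/8}$.*

*Proof.* Put $S_A=\sum_{i\in A}z_ix_i$ and $S_B=\sum_{i\in B}z_ix_i$. Let $\nu(x)\le n/2$ count the matched pairs on which $x$ takes different values. Then
$$f_z(x)=\frac{n^2}8-\frac12S_AS_B+w\,\nu(x), \tag{12}$$
so $f_z^*\ge n^2/4$. For fixed $x$, each of $S_A$ and $S_B$ is a sum of $n/4$ independent centered terms in $[-2,2]$. By (4), each has absolute value at least $w$ with probability at most $2e^{-\epsilon^2n/8}$.

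Flipping a vertex of $A$ changes the second term of (12) by $\pm S_B$ and the third by $\pm w$. If $|S_B|<w$, local search therefore makes this vertex opposite to its partner. The same holds with the sides exchanged.

Let the reference pass always follow this rule. It ends with every pair unequal, so that $S_A=S_B=0$ and the value is $n^2/8+wn/2$. Its intermediate points do not depend on $z$. Hence the true pass deviates from it with probability at most $2ne^{-\epsilon^2n/8}$.

Finally, any point with $|S_A|,|S_B|<w$ has value at most
$$\frac{n^2}8+\frac{w^2}2+\frac{wn}2=(1+\epsilon)^2\,\frac{n^2}8.$$
Lemma 1 applies with $\beta=2ne^{-\epsilon^2n/8}$. ∎

## 6 Consequences for MCPG

The instances of Proposition 1 and Theorem 3 are random sign changes of one graph with nonnegative weights. MCPG treats all sign changes alike, so it fails on that graph itself.

The mean field policy $p_\theta$ of [1] has independent coordinates with means $\kappa\tanh(\theta_i/2)$, where $\kappa\in(0,1]$ is a fixed clipping constant. We call an implementation of MCPG with this policy *sign-symmetric* if it has the following properties.

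- The starting points are independent and uniform. The initial parameter is independent of them, and its law is invariant under sign changes of coordinates. For example, it may be zero.
- Samples are drawn exactly from $p_\theta$, or by Metropolis chains whose proposals flip a set of coordinates chosen independently of the state.
- The orders for $T_{LS}$ are chosen independently of the state, and ties between samples are broken by index.
- The output is the best sample, or the vector $\operatorname{sign}(\theta)$ with random signs in place of zeros.

Step sizes, temperatures, batch sizes and chain lengths are arbitrary, and may be tuned to the graph.

**Theorem 4.** *In (a) and (b), consider any sign-symmetric implementation that uses $Q$ filtered samples in total.*

*(a) With an invariant filter, on the MaxCut instance given by (5) with $z=\mathbf 1$, it exceeds ratio $p$ with probability at most $2(Q+1)|\mathcal S|\,2^{-R(p)(n-2)}$.*

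*(b) With the filter $T_{LS}$, on $G_{n,\epsilon}$, it exceeds ratio $\frac12(1+\epsilon)^2$ with probability at most $2n(Q+1)e^{-\epsilon^2n/8}$.*

*(c) Without the filter, a sign-symmetric implementation with exact sampling, $O(\log n)$ iterations and $n^{O(1)}$ samples outputs a maximum cut of $G_{n,\epsilon}$ with probability $1-o(1)$.*

*Proof.* (a), (b) Let $f_z(x)=f(z\circ x)$ for some $z\in\mathcal B_n$. We have $p_{z\circ\theta}(z\circ x)=p_\theta(x)$. The score $\nabla_\theta\log p_\theta(x)$ is multiplied entrywise by $z$ when both $\theta$ and $x$ are. If the filter for $f$ maps $x$ to $\hat x$, then the filter for $f_z$ maps $z\circ x$ to $z\circ\hat x$, with the same value. Acceptance probabilities and advantages are thus unchanged.

By induction, multiplying all points and parameters of a run on $f$ by $z$ gives a correctly distributed run on $f_z$. The success probability on $f$ therefore equals its average over the instances $f_z$. Proposition 1 and Theorem 3 give the two bounds.

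(c) We first identify an optimum. Take $z=\mathbf 1$ in (12), and write $|S_A|=\alpha n/2$ and $|S_B|=\alpha'n/2$. Then
$$f\le\frac{n^2}8\big(1+\alpha\alpha'+\epsilon(2-\alpha-\alpha')\big)\le\frac{n^2}4,$$
where the second inequality is checked at the corners of $[0,1]^2$. So the vector $x^*$ equal to $1$ on $A$ and $-1$ on $B$ is optimal.

Let $J$ be the weighted adjacency matrix, whose rows sum to $D=(1+\epsilon)n/2$. At temperature zero and step size $8/(\kappa^2D)$, the exact policy gradient step is
$$\theta_i\leftarrow\theta_i-\frac{\operatorname{sech}^2(\theta_i/2)}D\sum_j2J_{ij}\tanh(\theta_j/2).$$
We have $|2\tanh(t/2)-t|\le|t|^3/12$ and $1-\operatorname{sech}^2(t/2)\le t^2/4$. So the result differs from $P\theta$, where $P=I-J/D$, by at most $\|\theta\|_\infty^3/3$ in each coordinate.

The matrix $P$ is symmetric and $\|P\|_{\infty\to\infty}\le2$. The vector $x^*$ is an eigenvector with eigenvalue $\Lambda=2/(1+\epsilon)>1$. The other eigenvalues belong to $\{0,\,1\pm\epsilon/(1+\epsilon)\}\subset[0,\frac34\Lambda]$.

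Put $\tau=\lceil\log_{4/3}(4n^{3/2})\rceil$ and $r=27^{-\tau}/n$, so that $1/r=n^{O(1)}$. Start from $\theta^0=r\xi$ with $\xi$ uniform in $\mathcal B_n$. With probability $1-O(n^{-1/2})$ we have $|\langle\xi,x^*\rangle|\ge1$. Moreover,
$$\Big\|\frac{P^\tau\theta^0}{r\Lambda^\tau}-\frac{\langle\xi,x^*\rangle}n\,x^*\Big\|_\infty\le\Big(\frac34\Big)^\tau\sqrt n\le\frac1{4n}. \tag{13}$$

The coordinates of the score are bounded by $1$, and $0\le f\le n^2$. Apply (4) to the empirical means that form the gradient estimate. With probability $1-o(1)$, a polynomial batch size keeps the sampling error of each of the $\tau$ updates below $r^3/2$ in every coordinate.

In that event, induction gives $\|\theta^t\|_\infty\le3^tr$ and $\|\theta^{t+1}-P\theta^t\|_\infty\le27^tr^3\le r$ for $t<\tau$. Consequently,
$$\|\theta^\tau-P^\tau\theta^0\|_\infty\le\sum_{t<\tau}2^{\tau-1-t}\,27^tr^3\le27^\tau r^3\le\frac r{4n}.$$
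Together with (13), this shows that $\operatorname{sign}(\theta^\tau)=\pm x^*$. ∎

## 7 Conclusion

We have determined the exact exponential cost of approximating pairwise objectives through invariant filters of range $o(n)$, and of approximating MaxCut through Hamming ball filters of radius $2\le k=o(n)$. For sign-symmetric MCPG with these filters or with $T_{LS}$, the stationarity theorem of [1] cannot be upgraded to any worst-case ratio above $1/2$ with subexponentially many samples. The obstacle is a loss of information. It does not apply to a method that also records unfiltered values or reads the edge weights, and it does not conflict with good performance on benchmarks.

Three cases remain open. For $T_{LS}$ and signed MaxCut at ratios strictly between $1/2$ and $1$, we prove an exponential lower bound but do not determine the exponent. For nonnegative weights and unrestricted algorithms, we do not settle the cost of approximation through $T_1$ or $T_{LS}$. Finally, our upper bound does not cover filters whose range is linear in $n$.
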